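# CUTLASS: An Approximate Max-Flow Min-Cut Theorem for Network Tomography via Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much probing a given undirected network needs in order to find $k$ congested links out of $n$. Measurements are non-adaptive end-to-end delays, and probes may revisit links. We show that one cut condition simultaneously governs the number of probes, their size, and the load on every link. Roughly, a node set that touches $s$ links must be reached by $\min(s,k)$ probes.

Up to constant factors, this condition is necessary even for recovering half of the congested links. Conversely, any traffic pattern that meets it yields a scheme that recovers 90% of the congested links in expectation, with overhead $\theta=O(\sqrt{\log k}\,(\log\log k)^2)$. This statement assumes nonnegative delays and does not charge for repeated traversals of a link. With overhead $O(\theta\log n)$, every sparse vector is recovered stably, and no probe traverses a link more than four times.

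Finally, an integrality gap $\gamma$ for the Goemans–Linial relaxation of uniform sparsest cut forces a load overhead of $\Omega(\gamma/\log^2\gamma)$ on some network. Together with the gap in a recent preprint, this makes $\theta$ optimal up to a power of $\log\log k$.

## I. Introduction

Network tomography infers the delays of internal links from the travel times of probe packets [1]. When few links are congested, this is a compressive sensing problem whose measurements must follow the topology. Xu *et al.* [2] use random walks as probes, at a cost that grows with the mixing time. Wang *et al.* [3] measure through connected hubs and then subtract the contribution of the hub.

Cai, Bakshi, Jaggi and Chen [4] observe that two probes which differ only by local loops can emulate any row of a nonnegative integer matrix. Their algorithm FRANTIC therefore needs only $O(k\log n)$ probes on every connected network. The topology now appears in the length of the probes. They bound this length by the diameter and by Steiner trees, and they show by examples that average Steiner lengths and network decompositions can do better.

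Each of these results analyses one design. None tells an operator what the best design costs on the network at hand, or how much traffic it must place on each link. Which property of a network determines the cost of monitoring it?

## II. Our contribution

### A. Summary

We answer this question with a cut condition and a design that we call CUTLASS (CUT-based Link Analysis via Sparse Sensing). The first three statements below hold for every connected undirected network and every set of monitors.

- Every non-adaptive scheme that recovers half of the congested links obeys the cut condition, up to constant factors.
- The cut condition suffices for recovering 90% of the congested links, with overhead $(\log k)^{1/2+o(1)}$ when local loops are free. A further factor $O(\log n)$ gives stable recovery of all sparse vectors, even when every hop is charged.
- Given feasible budgets for the number of probes, their size and each link load, a polynomial-time algorithm meets them all within a factor $O(\log k\log n)$.
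- The cut condition is not sufficient up to a constant factor. By the integrality gap of [18], the exponent $1/2$ cannot be lowered.

### B. Techniques and results

Theorem 1 is a rank argument. The main work is Theorem 2, which designs the measurement matrix together with its routes.

A familiar construction from rent-or-buy network design [8], [9] gives overhead $O(\log k)$. To go below this, we generate each row by a branching random walk. We analyse the walk with a Nash-type inequality [11] and a Carne–Varopoulos-type displacement bound [12]. Theorem 3 turns a sparsest cut instance into a network that is hard to monitor. Theorems 4 and 5 treat given budgets and the Steiner tree question of [4].

### C. Explanation of design parameters

As in [4], $M$ bounds the number of times one probe may traverse one link, and we count distinct links separately from hops. Our lower bounds allow any $M$. The upper bound that nearly matches them takes $M=O(n^2)$. Stable recovery takes $M=4$, so that links and hops agree up to a constant. We do not claim that its total overhead $\theta\log n$ is optimal.

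| Reference | Setting | Governing quantity |
|---|---|---|
| [2] | Link delays, random walks | Mixing time |
| [3] | Node values, connected sets | Partitions with hubs, radius |
| [4] | Link or node delays, walks with loops | Diameter, Steiner length |
| [5] | Link failures, connected sets | Edge expansion |
| This paper | Link delays, walks with loops | A cut condition, necessary and nearly sufficient |

*Table I. Partial literature review.* Reference [3] also gives constructions with bounded length or designated nodes. Approximate max-flow min-cut theorems go back to Leighton and Rao [6]. Arora, Rao and Vazirani [7] lowered the gap from $\log n$ to $\sqrt{\log n}$ by letting the demands form an arbitrary expander, and our freedom to choose the matrix plays a similar role. For single-sink robust network design, whose cut condition is essentially ours, Goyal, Olver and Shepherd [8] show that routes fixed in advance lose a logarithmic factor.

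## III. Model and problem formulation

*Network and delay model.* Let $\mathcal N=(V,E)$ be a known connected undirected graph with $n$ links and a nonempty set of *monitors*. Link $e$ has an unknown delay $d_e$, the same in both directions. It is *congested* if $d_e\ne0$. We take $2\le k\le n$, and $\log$ has base two.

*Measurement model.* A *probe* is a walk $P$ that starts and ends at monitors. It returns $\sum_eW(P,e)d_e$, where $W(P,e)\le M$ counts the traversals of $e$. A *scheme* is a non-adaptive, possibly random list of probes together with a measurable decoder.

The *size* of a probe is its number of distinct links. The *load* of a link is the number of probes that use it. A scheme has *cost* $(m,L,u)$ if its expected number of probes is at most $m$, all sizes are at most $L$, and each link $e$ has expected load at most $u_e$.

*Recovery criteria.*

1. A scheme achieves *$\alpha$-recovery* if, for every nonnegative $k$-sparse $d$, it reports the exact delay of at least an $\alpha$ fraction of the congested links in expectation.
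2. A deterministic scheme achieves *stable recovery* if its output satisfies $\|\hat d-d\|_1\le6\min_{\|z\|_0\le k}\|d-z\|_1$ for every $d\in\mathbb R^E$. In particular, it recovers every $k$-sparse vector exactly.

**Definition 1 (Pattern).** An *$(m,L)$-pattern* puts weights $y_P\ge0$, of total at most $m$, on walks that start at a monitor and have at most $L$ hops. Walks with no hops are allowed. We write $c_e=\sum_Py_PW(P,e)$, and $b_v$ for the weight of the walks starting at $v$.

For $U\subseteq V$, let $\partial U$ be the set of links with exactly one end in $U$, and $E(U)$ the set of links with at least one.

**Definition 2 (Cut condition).** A pattern meets the *cut condition* if $c_e\ge1$ for every link and
$$c(\partial U)+b(U)\ \ge\ \min\{k,|E(U)|\}\qquad\text{for all }U\subseteq V.$$

A pattern only describes an amount of traffic. Its walks need not identify anything.

## IV. Key ideas

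**Idea 1:** *Capacity across cuts pays for a backbone.* Every node set touching $k$ links has $k$ units of capacity leading into it. So each of $O(k)$ rows can afford a tree that passes near every link. The expensive part is the last stretch, from the tree to the links being measured.

**Idea 2:** *Links in one row should be close, but not predictably close.* Suppose a row picks links independently with probability $1/k$. In a bounded-degree expander, a picked link is then typically $\Omega(\log k)$ hops from all the others. We instead pick links by a branching diffusion, so that they share their routes. After time $s^2$ a diffusion has typically moved only $O(s\sqrt{\log k})$. Yet the cut condition forces it to be spread out as if it had $k$ separate paths of length $s$ to move along.

## V. Main results

Let $\theta=\sqrt{\log k}\,(\log\log4k)^2$. All implied constants are absolute.

**Theorem 1 (Necessity).** If a scheme of cost $(m,L,u)$ achieves $\frac12$-recovery, with any $M$, then some $(2m,2L)$-pattern with $c\le4u$ meets the cut condition.

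**Theorem 2 (Sufficiency).** Suppose an $(m,L)$-pattern meets the cut condition. Then there exist:

1. a randomized scheme of cost $(O(\theta)m,\ 2L,\ O(\theta)c)$, with $M=O(n^2)$, that achieves $0.9$-recovery;
2. a deterministic scheme of cost $(O(\theta\log n)m,\ 2L,\ O(\theta\log n)c)$, with $M=4$, that achieves stable recovery.

Both have polynomial-time decoders. Both can be generated from the pattern in randomized polynomial time, with failure probability at most $1/n$.

**Theorem 3 (Sharpness).** Suppose some $N$-vertex instance of uniform sparsest cut has Goemans–Linial integrality gap $\gamma\ge6$. Then there are a network, a sparsity $k$ with $N^2\le k\le n\le2N^3$, and a pattern meeting the cut condition, with the following property. Every scheme that achieves $\frac12$-recovery with expected loads at most $\lambda c$ has
$$\lambda=\Omega(\gamma/\log^2\gamma),$$
whatever the number of its probes, their size, and $M$.

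Kane and Meka [17] construct arbitrarily large instances with $\gamma\ge\exp(\Omega(\sqrt{\log\log N}))$, so $\lambda$ is unbounded. The preprint [18] gives $\gamma=\Omega(\sqrt{\log N}/(\log\log N)^3)$ along a sequence $N\to\infty$. With that result, for infinitely many $k$,
$$\lambda=\Omega\big(\sqrt{\log k}\,/(\log\log k)^5\big).$$
Nothing else in this paper depends on [18].

**Theorem 4 (Design from budgets).** Suppose some scheme of cost $(m,L,u)$ achieves $\frac12$-recovery. Given only the network, the monitors, $k$ and $(m,L,u)$, a randomized polynomial-time algorithm finds, with probability at least $1-1/n$, a scheme with $M=4$ that achieves stable recovery at cost
$$\big(O(\log k\log n)m,\ 4L,\ O(\log k\log n)u\big).$$

## VI. Sampling the rows of the measurement matrix

Form $\mathcal N^+$ by adding a root $\rho$, joined to each monitor $v$ by a *virtual link* of capacity $b_v$. A real link $e$ has capacity $c_e$. We write $c_g$ for the capacity of a link of either kind.

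Fix one end $v_e$ of each real link as its *anchor*, and let $w(U)$ count the links anchored in $U$. This section uses only $k\ge2$, $c_e\ge1$ on real links, and the following consequence of the cut condition in $\mathcal N^+$:
$$c(\partial U)\ge\min\{k,w(U)\}\qquad(U\subseteq V).\tag{1}$$

Let $f\ge0$ vanish at $\rho$, and let $S\subseteq E$ have $|S|\le k$. Applying (1) to $\{f>\tau\}$ and integrating over $\tau>0$ gives
$$\sum_{e\in S}f(v_e)\le\sum_{g=xy}c_g|f(x)-f(y)|.\tag{2}$$
By the triangle inequality, (2) remains true when links are subdivided.

**Definition 3 (Row sampler).** Let $\varepsilon=1/40$ and $p=\varepsilon/(2k)$. A *row sampler* is a random pair $(T,F)$. Here $T\subseteq E$, and $F$ is a connected subgraph of $\mathcal N^+$ containing $\rho$ and $T$. We require:

- (R1) $\Pr[e\in T]\le p$ for all $e\in E$;
- (R2) $\Pr[T\cap S\ne\emptyset]\ge(1-\varepsilon)p|S|$ whenever $|S|\le k$.

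The sampler has *congestion* $\kappa$ if $\Pr[g\in F]\le\kappa c_g/k$ for all $g$. It is *independent* if $T$ contains each link independently with probability $p$, which implies (R1) and (R2).

**Proposition 1.** There is a row sampler of congestion $O(\theta)$. There is an independent row sampler of congestion $O(\log k)$.

We may delete links of capacity zero. The laws of the samplers of either kind form a polytope. By the minimax theorem, it therefore suffices to fix link lengths $\ell_g\ge0$ and find a sampler with
$$\mathbb E\,\ell(F)\le\kappa\Lambda/k,\qquad\text{where }\Lambda=\sum_gc_g\ell_g.\tag{3}$$
By continuity and scaling, we may take the lengths to be positive integers, as large as we wish. The links of $T$ themselves cost at most $p\Lambda$ in expectation. It remains to connect their anchors to $\rho$.

### A. The backbone

View link $g$ as an interval of length $\ell_g$. Let $\mu$ be the measure with density $c_g$ on this interval, so that $\mu$ has total mass $\Lambda$. For a point $x$, let $r(x)$ be the least radius at which the closed ball around $x$ contains $\rho$ or the anchors of $k$ links. The function $r$ is 1-Lipschitz.

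For each power of two $R$, put
$$E_R=\{e:R\le r(v_e)<2R\},\qquad\Lambda_R=\mu\{x:R/2\le r(x)\le3R\}.$$
Then $\sum_R\Lambda_R\le3\Lambda$.

For $e\in E_R$, let $B_e$ be the open ball of radius $R/2$ around $v_e$. It lies in the region defining $\Lambda_R$, avoids $\rho$, and has $w(B_e)<k$. Moreover, *each point lies in fewer than $k$ of these balls*. Indeed, if $B_e$ meets $B_{e'}$, then $\operatorname{dist}(v_e,v_{e'})<R\le r(v_e)$.

**Lemma 1 (Radii).** We have $R|E_R|\le12\Lambda_R\ln k$. Hence $\sum_er(v_e)=O(\Lambda\log k)$.

*Proof.* Let $a=2\ln k/R$. For $e\in E_R$, define
$$f_e(x)=\big(\exp(-a\operatorname{dist}(v_e,x))-1/k\big)_+,\qquad G=1+\sum_{e\in E_R}f_e,\qquad\varphi_e=f_e/G.$$
Each $f_e$ vanishes outside $B_e$, so fewer than $k$ of them are nonzero at any point. Thus, almost everywhere, $\sum_e|f_e'|\le aG$, and consequently $\sum_e|\varphi_e'|\le2a$.

At the anchor of a link of $E_R$ we have $G\ge3/2$, so $\sum_e\varphi_e\ge1/3$ there. Apply (2) to $\varphi_e$, with $S$ the set of links anchored in $B_e$, and sum over $e$. This gives $|E_R|/3\le\int\sum_e|\varphi'_e|\,d\mu\le2a\Lambda_R$. ∎

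**Lemma 2 (Backbone).** There is a connected subgraph $F_0$ containing $\rho$, with $\ell(F_0)\le4\Lambda/k$ and $\operatorname{dist}(v_e,F_0)\le4r(v_e)$ for all $e$. It is computed from the lengths alone.

*Proof.* We choose centres greedily, in the manner of [10]. Start with the centre $\rho$, and scan the anchors by increasing $r$. Make $x$ a centre if $\operatorname{dist}(x,z)>2r(x)+2r(z)$ for all earlier centres $z$. Every anchor $x$ is then within $4r(x)$ of a centre.

For distinct centres, let
$$\delta(z,z')=\operatorname{dist}(z,z')-r(z)-r(z')>\operatorname{dist}(z,z')/2.$$
For $\tau>0$, join two centres when $\delta\le2\tau$, and let $C(\tau)$ be the number of components. A minimum spanning tree for $\delta$ has weight $2\int_0^\infty(C(\tau)-1)\,d\tau$.

Put $\psi(x)=\min_z(\operatorname{dist}(x,z)-r(z))$, the minimum being over centres. For each component, take the union of the closed balls of radius $r(z)+\tau$ around its centres. These closed sets are disjoint, and their union is $\{\psi\le\tau\}$.

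Each of the $C(\tau)-1$ sets that avoid $\rho$ has $w\ge k$. By (1), links of total capacity at least $k$ leave it, each through a boundary point at which $\psi=\tau$. For all but finitely many $\tau$, these points are interior to links. Since $\psi$ is 1-Lipschitz, the coarea formula gives $k\int(C(\tau)-1)\,d\tau\le\Lambda$.

Replacing the edges of the spanning tree by shortest paths yields $F_0$. ∎

For the independent sampler, join each anchor of $T$ to $F_0$ by a shortest path. The two lemmas give (3) with $\kappa=O(\log k)$. This proves the second half of Proposition 1.

### B. A diffusion

Choose a power of two $h=2^J=\Theta(\sqrt{\log k})$, with $h\ge4$, such that
$$20(J+1)k^2\exp(-h^2/8)\le\varepsilon/2.\tag{4}$$
Scale the lengths so that all are at least $4h^2$. Then $R\ge4h^2$ whenever $E_R$ is nonempty. Subdivide every link into unit edges of the same capacity.

Call $e\in E_R$ *heavy* if $\mu(B_e)>kR$, and *light* otherwise. The balls overlap fewer than $k$ times, so
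$$R\cdot\#\{\text{heavy }e\in E_R\}\le\Lambda_R.\tag{5}$$

Fix $R$. Let $\Omega$ be the set of vertices of the subdivided graph that lie in $B_e$ for some light $e\in E_R$. Let $\deg(x)$ be the total capacity of the unit edges at $x$. Set $\pi(x)=2\deg(x)$, and add $R/k$ if $x$ anchors a light link of $E_R$. Lemma 1 and the definition of lightness give
$$\pi(\Omega)\le9\Lambda_R,\qquad\frac{\pi(B_e)}{\pi(v_e)}\le\frac{4kR+R}{R/k}\le5k^2\quad(e\text{ light}).\tag{6}$$

Consider the walk that moves from $x$ to a neighbour $y$ with probability $c_{xy}/\pi(x)$, and otherwise stays at $x$. It is killed on leaving $\Omega$. Its kernel $K$ is self-adjoint on $L^2(\Omega,\pi)$. Extending functions by zero outside $\Omega$, we have
$$\mathcal D(f):=\langle f,(I-K)f\rangle=\sum_{xy}c_{xy}(f(x)-f(y))^2.$$
Since $\sum_{xy}c_{xy}(f(x)\pm f(y))^2\le\|f\|^2$, the spectrum of $K$ lies in $[0,1]$.

**Lemma 3 (The walk spreads).** Let $S$ be a set of at most $k$ light links of $E_R$, and let $\nu_t(x)=\sum_{e\in S}K^t(v_e,x)/\pi(x)$. Then $\|\nu_t\|^2\le|S|/\sqrt t$.

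*Proof.* Let $\|\phi\|=1$ and $f=K^t\phi$. Then $\|f\|\le1$ and $\mathcal D(f)\le\max_{z\in[0,1]}(1-z)z^{2t}\le1/t$. Apply (2) to $f^2$ and use Cauchy–Schwarz:
$$\sum_{e\in S}f(v_e)^2\le\sum_{xy}c_{xy}|f(x)-f(y)|\,|f(x)+f(y)|\le\mathcal D(f)^{1/2}\|f\|\le t^{-1/2}.$$
Therefore $\langle\nu_t,\phi\rangle^2=\big(\sum_{e\in S}f(v_e)\big)^2\le|S|/\sqrt t$. ∎

**Lemma 4 (The walk stays close).** Let $e\in E_R$ be light and $4\le H\le R/4$. The walk from $v_e$ reaches distance $H$ within $t$ steps with probability at most $20k^2\exp(-H^2/(8t))$.

*Proof.* We use the forward–backward martingale decomposition of [13], [14]. Suppress all moves that leave $B_e$. This does not affect the walk until it has reached distance $H$. The resulting kernel $\tilde K$ is reversible with respect to $\pi$ on $B_e$.

Run this chain $X_0,\dots,X_t$ from stationarity, and let $f=\operatorname{dist}(v_e,\cdot)$. Put
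$$\xi_i=f(X_i)-\tilde Kf(X_{i-1}),\qquad\zeta_i=f(X_{i-1})-\tilde Kf(X_i).$$
The $\xi_i$ are martingale differences, and so are the $\zeta_i$ in reversed time. Each has conditional range at most 2. By the maximal Azuma–Hoeffding inequality, outside an event of probability $4\exp(-H^2/(8t))$, all initial sums of the $\xi_i$ and all final sums of the $\zeta_i$ are smaller than $H/2$ in absolute value. The initial sums of the $\zeta_i$ are then smaller than $H$.

Now $\xi_i-\zeta_i$ is the increment of $f+\tilde Kf$, and this function is within 1 of $2f$. So for all $j\le t$,
$$2|f(X_j)-f(X_0)|<3H/2+2\le2H.$$
By (6), conditioning on $X_0=v_e$ multiplies the exceptional probability by at most $5k^2$. ∎

### C. The branching sampler

Let $\eta=(J+1)/k$. Independently for each $R$, run the following process, with
$$s_j=2^jR/(4h^2),\qquad t_j=s_j^2\qquad(0\le j\le J).$$
All Poisson variables are independent.

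1. At each $x\in\Omega$, place a Poisson number of level-$J$ *tokens*, with mean $\eta\pi(x)/s_J$.
2. A level-$j$ token at $x$, with $j\ge1$, has children of level $j-1$. At each $y\in\Omega$ within distance $2hs_j$ of $x$, their number is Poisson with mean $2K^{t_j-t_{j-1}}(x,y)$.
3. A level-0 token at $x$ *selects* each light $e\in E_R$ with $\operatorname{dist}(x,v_e)\le hs_0$ a Poisson number of times, with mean $(ps_0/\eta)K^{t_0}(v_e,x)/\pi(x)$.

Each heavy link, and each link with $r(v_e)=0$, is selected *directly* a Poisson number of times, with mean $p$. Let $T$ be the set of all selected links.

Using shortest paths, join each level-$J$ token and each directly selected anchor to $F_0$. Join each other token to its parent, and each other selected anchor to its token. Take the union of these paths with $F_0$ and $T$, and discard any link that is only partly covered. What remains is a connected subgraph $F$ containing $\rho$ and $T$.

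*Proof of Proposition 1.* Let $Z_e$ be the number of selections of $e$.

*First moment.* Let $e$ be light. Sum the product of the Poisson means over all lines of descent $x_J,\dots,x_0$. By reversibility and $s_J=2^Js_0$,
$$\mathbb EZ_e=p\sum K^{t_0}(v_e,x_0)\prod_{j=1}^JK^{t_j-t_{j-1}}(x_{j-1},x_j).$$
The sum runs over sequences that obey the distance limits in steps 2 and 3. It is the probability that the walk from $v_e$ survives until $t_J$ and that its positions at times $t_0,\dots,t_J$ obey those limits.

This event occurs if, for every $j$, the walk stays at distance less than $hs_j\le R/4$ from $v_e$ until time $t_j$. Lemma 4 and (4) now give
$$(1-\varepsilon/2)p\le\mathbb EZ_e\le p.$$
These bounds also hold for directly selected links. In particular, (R1) holds.

*Second moment.* Let $|S|\le k$ and $Z=\sum_{e\in S}Z_e$. Let $S_R$ be the set of light links in $S\cap E_R$, and define $\nu_t$ from $S_R$. Dropping the distance limits and using reversibility gives two bounds:

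- the mean number of level-$j$ tokens at $x$ is at most $\eta\pi(x)/s_j$;
- the mean number of selections in $S$ that descend from one such token is at most $(ps_j/\eta)\nu_{t_j}(x)$.

Classify ordered pairs of distinct selections by their last common ancestor. A Poisson variable has second factorial moment equal to its squared mean. Hence pairs with no common ancestor contribute $(\mathbb EZ)^2$ to $\mathbb E[Z(Z-1)]$, and each token contributes the square of its mean number of selections in $S$. By Lemma 3, level $j$ of class $R$ contributes at most
$$\sum_x\frac{\eta\pi(x)}{s_j}\Big(\frac{ps_j}{\eta}\Big)^2\nu_{t_j}(x)^2\le\frac{p^2|S_R|}{\eta}.$$
Summing over $j$ and $R$,
$$\mathbb E[Z(Z-1)]\le p^2|S|^2+p^2k|S|\le\varepsilon p|S|.$$
Since $\Pr[Z\ge1]\ge\mathbb EZ-\frac12\mathbb E[Z(Z-1)]$, property (R2) follows.

*Length.* For class $R$, the expected lengths are bounded as follows.

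- Every point of $\Omega$ is within $9R$ of $F_0$. The level-$J$ tokens therefore cost at most $9R\,\eta\pi(\Omega)/s_J=36h\eta\pi(\Omega)$.
- Joining level $j-1$ to level $j$ costs at most $2hs_j\,\eta\pi(\Omega)/s_{j-1}=4h\eta\pi(\Omega)$.
- The light selections cost at most $p|E_R|R/(4h)$, which is $O(h\Lambda_R/k)$ by Lemma 1.
- The heavy selections cost at most $8p\Lambda_R$, by (5).

Anchors with $r=0$ already lie on $F_0$. Using (6), summing over $R$ and adding the backbone gives
$$\mathbb E\,\ell(F)=O\big(h(J+1)^2\Lambda/k\big)=O(\theta\Lambda/k).\qquad∎$$

*Running time.* Delete the virtual links of capacity below $1/(2|V|)$, double all remaining capacities, and truncate them at $k$. This preserves (1) and makes the capacity ratios polynomial. Rounding the lengths up to multiples of $\Lambda/\sum_gc_g$ at most doubles $\Lambda$, and makes the subdivided graph polynomial in size.

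The sampler for given lengths thus runs in expected polynomial time. Its marginals $\Pr[g\in F]$ can be estimated to any inverse polynomial accuracy by sampling. Multiplicative weights [19] then finds, with high probability, a mixture of polynomially many such samplers with congestion $O(\theta)$. Every mixture satisfies (R1) and (R2).

## VII. The CUTLASS algorithm

### A. From rows to probes

Given $(T,F)$, delete $\rho$ from $F$. Each remaining component contains a monitor whose virtual link is in $F$. Tour the component from that monitor, traversing each link twice. Cut the tour into an initial segment of at most $L$ hops, followed by segments of exactly $L$ hops.

For each later segment, pick one of its hops uniformly at random, say on link $g$. Attach to the segment a walk $P$ of the pattern, chosen with probability $y_PW(P,g)/c_g$. A segment together with its attached walk, if any, is a *carrier*. It is connected, contains a monitor, and has at most $2L$ links. Assign each link of $T$ to one carrier that contains it.

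We now apply the cancellation of [4]. Let $z_e$ be nonnegative integer weights on $T$, and send two probes on each carrier. The first traverses each link of the carrier twice. The second follows the first, but makes $z_e$ extra back-and-forth loops on each assigned link $e$. Half the difference of the two outputs, summed over the carriers, is $\sum_{e\in T}z_ed_e$. This needs $M=2+2\max_ez_e$.

**Lemma 5 (Cost of carriers).** Consider a list of rows in which each real link $g$ lies in at most $\beta c_g$ of the graphs $F$.

1. There are at most $2\beta m$ carriers, plus one for each occurrence of a virtual link.
2. Each link $e$ lies in at most $2\beta c_e$ segments and, in expectation, in at most $2\beta c_e$ attached walks.

If the hypothesis holds in expectation, so do the conclusions.

*Proof.* The tours make at most $2\beta c_g$ hops on $g$. Since $\sum_{g\in E}c_g\le mL$, there are at most $2\beta m$ later segments. The expected number of times $P$ is attached is at most
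$$\sum_{g\in E}\frac{2\beta c_g}{L}\cdot\frac{y_PW(P,g)}{c_g}\le2\beta y_P.$$
Summing over the walks through $e$ finishes the proof. ∎

### B. Recovering most congested links

*Proof of Theorem 2, part 1.*

*Measurement design.* Draw $3/p$ independent rows from the sampler of congestion $O(\theta)$. Number the links $1,\dots,n$, and measure $\sigma_i=\sum_{e\in T}e^id_e$ for $i=0,1,2$ in each row. Lemma 5 applies in expectation with $\beta=O(\theta)$, and virtual links occur $O(\theta m)$ times in expectation. This gives the stated cost.

*Reconstruction.* We use a standard test from data streams [20]. For $d\ge0$, Cauchy–Schwarz shows that $T$ contains exactly one congested link if and only if $\sigma_0>0$ and $\sigma_0\sigma_2=\sigma_1^2$. That link is $\sigma_1/\sigma_0$, and its delay is $\sigma_0$.

Let $S$ be the congested set, and let $p_e=\Pr[T\cap S=\{e\}]\le p$. By (R1) and (R2),
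$$\sum_{e\in S}p_e\ge2\Pr[T\cap S\ne\emptyset]-\mathbb E|T\cap S|\ge0.95\,p|S|.$$
Link $e$ is found with probability at least $1-\exp(-3p_e/p)$. By concavity, this is at least $(1-\exp(-3))p_e/p$. The expected fraction found is therefore at least $0.95(1-\exp(-3))>0.9$. ∎

### C. Stable recovery

We use the following result of Berinde *et al.* [15], in the form of [16, Theorem 13.10]. Let $A$ be a 0–1 matrix with $q'$ ones in each column. Suppose every set $S$ of at most $2k$ columns meets at least $\frac78q'|S|$ rows. Then every minimizer of $\|z\|_1$ subject to $Az=Ad$ satisfies the inequality that defines stable recovery.

*Proof of Theorem 2, part 2.*

*Measurement design.* The capacities $2c$ satisfy (1) with $2k$ in place of $k$. Take the sampler for these parameters, so that now $p=\varepsilon/(4k)$. Draw $q/p$ independent rows, where $q=\lceil C\log n\rceil$ and $C$ is a large constant.

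By (R1), (R2) and Chernoff's bound, a given set $S$ of at most $2k$ links meets fewer than $(1-2\varepsilon)q|S|$ of the sets $T$ with probability at most $\exp(-\varepsilon^2q|S|/2)$. By a union bound, with high probability this happens for no $S$. Also with high probability, no link lies in more than $(1+\varepsilon)q$ of the sets $T$.

Remove each link from at most $3\varepsilon q$ of these sets, so that it lies in exactly $q'=\lceil(1-2\varepsilon)q\rceil$ of them. Every such $S$ still meets at least $(1-5\varepsilon)q|S|\ge\frac78q'|S|$ rows. Measure these rows with unit weights.

*Cost.* Since $c_g\ge1$, Chernoff's bound shows that the hypothesis of Lemma 5 holds with high probability for some $\beta=\Theta(\theta q)$. Given the rows, the attached walks are independent. A second application of Chernoff's bound then makes every load $O(\beta c_e)$. By Markov's inequality, virtual links occur $O(\beta m)$ times with probability at least $3/4$. The cost can be checked, so we resample until it is met.

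*Reconstruction.* Solve the linear program above. ∎

## VIII. Converse bounds

### A. Necessity of the cut condition

**Lemma 6.** In a scheme that achieves $\frac12$-recovery, every set $S$ of at most $k$ links is met by at least $|S|/2$ probes in expectation.

*Proof.* Let $d$ be uniform on $[1,2]^S$ and zero elsewhere. Fix the random choices of the scheme, and suppose $j$ probes meet $S$. The measurement matrix restricted to $S$ has rank at most $j$, so its row space contains at most $j$ coordinate vectors.

For each other $e\in S$, there is a kernel vector $z$ with $z_e\ne0$. Along a line in direction $z$ the decoder's output is constant, so $\hat d_e=d_e$ at no more than one point. By Fubini's theorem, $\hat d_e\ne d_e$ almost surely. Thus at most $j$ delays in $S$ are correct, and we take expectations. ∎

*Proof of Theorem 1.* Replace each probe by a closed walk with the same start that traverses each of its links twice. Let $y_P$ be twice the expected number of copies of $P$. This is a $(2m,2L)$-pattern with $c\le4u$. Lemma 6 with $S=\{e\}$ gives $c_e\ge1$.

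A probe that meets $E(U)$ either starts in $U$ or uses a link of $\partial U$. Applying Lemma 6 to any $\min\{k,|E(U)|\}$ links of $E(U)$ gives the cut condition. ∎

### B. Networks from sparsest cut instances

An instance with Goemans–Linial gap $\gamma$ consists of weights $\omega_{uv}\ge0$ on the pairs of $[N]$, and vectors $z_u$ such that $\delta(u,v)=\|z_u-z_v\|_2^2$ obeys the triangle inequality. After rescaling,
$$\omega(\partial U)\ge\frac{|U|(N-|U|)}N\ \ \text{for all }U,\qquad\sum_{u<v}\delta(u,v)=2N^2,\qquad\sum_{u<v}\omega_{uv}\delta(u,v)=\frac{2N}\gamma.$$

*Proof of Theorem 3.*

*Unit balls are small.* Fix $u$, and let $A=\{v:\delta(u,v)\le1\}$ and $f=\delta(\cdot,A)$. The triangle inequality gives $\sum_v\delta(u,v)\ge2N$, so $\sum_vf(v)\ge N$. Integrating over the level sets of $f$,
$$\frac{2N}\gamma\ge\sum_{v<v'}\omega_{vv'}|f(v)-f(v')|\ge\frac{|A|}N\sum_vf(v)\ge|A|.\tag{7}$$
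In particular, $\gamma\le2N$.

*The network.* Take a clique on $[N]$, a single monitor $o$ adjacent to all of it, and $N^2$ pendant links at each vertex of $[N]$. Let $k=\lceil6N^3/\gamma\rceil$, so that $3N^2\le k\le n\le2N^3$. Put
$$c_{uv}=\lfloor4N^2\omega_{uv}\rfloor+1,\qquad c_{ov}=\lceil2k/N\rceil,$$
and $c_e=1$ on pendant links. The pattern has two walks from $o$. One traverses each link $2c_e$ times and has weight $1/2$. The other has no hops and weight $k$.

We check the cut condition. If $o\in U$, then $b(U)\ge k$. Otherwise, let $U'=U\cap[N]$.

- If $|U'|\ge N/2$, the links to $o$ contribute at least $k$.
- If $|U'|<N/2$, the clique links contribute at least $2N^2|U'|\ge|E(U')|$. Every other link of $E(U)$ is pendant and lies in $\partial U$.

We also have
$$\sum_vc_{ov}\le3k,\qquad\sum_{u<v}c_{uv}\delta(u,v)\le8N^3/\gamma+2N^2\le2k.\tag{8}$$

*The probes must visit many cells.* Let $t=\lceil\log\gamma\rceil$. Independently of the scheme, draw standard Gaussian vectors $g_1,\dots,g_t$ and uniform shifts $\xi_1,\dots,\xi_t\in[0,1]$. Partition $[N]$ into *cells* according to the labels
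$$\big(\lfloor\langle g_i,z_v\rangle+\xi_i\rfloor\big)_{i\le t}.$$
If $\delta(u,v)>1$, then one coordinate of the two labels agrees with probability
$$\mathbb E\big(1-|\langle g_i,z_u-z_v\rangle|\big)_+\le1/\sqrt{2\pi}<1/2.$$

By (7), the cell of a given vertex has expected size at most $3N/\gamma$. With probability at least $1/2$, that cell therefore carries at most $k$ pendant links. Apply Lemma 6 to the pendant links of each such cell. The expected number of pairs consisting of a probe and a cell that it visits is at least $N^3/4$.

*Cheap probes visit few cells.* Replace each probe by a closed walk that traverses its links twice. Omit the pendant links, and split the walk at $o$ into walks on the clique. By (8), in expectation there are at most $3\lambda k$ of these walks, and their total $\delta$-length is at most $4\lambda k$.

Split them further into *pieces*. Whenever a hop would take the length of the current piece above $t^{-2}$, start a new piece at the end of that hop. The expected number of pieces is at most $3\lambda k+4\lambda kt^2\le7\lambda kt^2$.

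Let $v_0,v_1,\dots$ be a piece, with cumulative lengths $\tau_0\le\tau_1\le\dots\le t^{-2}$. The triangle inequality gives $\|z_{v_j}-z_{v_{j'}}\|_2^2\le|\tau_j-\tau_{j'}|$. So the Gaussian process $\langle g_i,z_{v_j}\rangle$ has mean square increments no larger than those of Brownian motion at the times $\tau_j$. By the Sudakov–Fernique inequality, its expected maximum is at most $\sqrt{2/\pi}/t$. Its expected range is therefore at most $2/t$.

Each label coordinate thus takes at most $1+2/t$ values on the piece, in expectation. The coordinates are independent, so the piece visits at most $(1+2/t)^t<8$ cells in expectation.

Comparing the two counts gives $N^3/4\le56\lambda kt^2$. Since $k\le7N^3/\gamma$, we obtain $\lambda=\Omega(\gamma/\log^2\gamma)$. ∎

## IX. Exploiting network structure

### A. Meeting given budgets

*Proof of Theorem 4.* Linearly dependent probes can be discarded, so we may assume $m,L,u_e\le n$. Let $\mathcal Y$ be the set of $(2m,2L)$-patterns with $1\le c_e\le4u_e$. These are flows in a time-expanded copy of $\mathcal N$, so linear functions of $(c,b)$ can be maximized over $\mathcal Y$ in polynomial time. By Theorem 1, some unknown member of $\mathcal Y$ meets the cut condition.

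Given positive lengths on $\mathcal N^+$, build the independent sampler of Section VI-A for sparsity $2k$. It depends only on the lengths. Its analysis applies to every capacity vector satisfying (1), even when some virtual capacities vanish. Applying that analysis to twice the unknown pattern gives
$$\mathbb E\,\ell(F)\le\frac\kappa k\max_{y\in\mathcal Y}\sum_gc_g(y)\ell_g,\qquad\kappa=O(\log k).$$

Use this sampler and a maximizing $y$ as the oracle in multiplicative weights [19], for the constraints $\Pr[g\in F]\le\kappa c_g(y)/k$. After polynomially many rounds, the averaged sampler and the averaged pattern satisfy every constraint up to an additive $1/(k|V|)$.

On real links this error is absorbed because $c_e\ge1$. On virtual links it is absorbed by adding, at each monitor, a walk with no hops and weight $1/|V|$. Sections VII-A and VII-C use only the sampler, its congestion, and $c_e\ge1$. They now produce the required scheme. ∎

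### B. Steiner trees and network decomposition

Suppose every node is a monitor and loads are unrestricted. Pick each link independently with probability $1/k$. Let $\chi(L)$ be the expected minimum number of connected subgraphs, each with at most $L$ links, needed to cover the picked links.

This quantity combines the two suggestions of [4]: it is an average Steiner cost, and it lets the network be split into parts. It determines the optimal number of probes on every network, up to logarithmic factors.

**Theorem 5.** In this setting, $\frac12$-recovery with probes of size at most $L$ requires $\Omega(k\chi(L)/\log k)$ probes in expectation. Stable recovery is possible with $O(k\chi(L)\log n)$ probes of size at most $L$ and $M=4$.

*Proof.* Suppose $m$ probes suffice. By Theorem 1, Proposition 1 and Lemma 5, the set $T$ of an independent row sampler is covered by $O(m\log k/k)$ carriers in expectation, each with at most $4L$ links. Cutting a tour splits each carrier into at most eight connected subgraphs with at most $L$ links.

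The union of 160 independent copies of $T$ contains each link independently, with probability at least $1-\exp(-2/k)\ge1/k$. Hence $\chi(L)=O(m\log k/k)$.

For the upper bound, run Section VII-C with each $T$ formed by independent sampling, and use an optimal cover of each $T$ as its carriers. There are $O(k\log n)$ rows, and each needs at most $\chi(L)$ carriers in expectation. Markov's inequality completes the proof. ∎
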